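# Sharp lower bounds on the $L_2$ error of least squares neural network estimates in additive models with finite design

Claude

*Autonomous unpublished manuscript*

**Abstract** Estimation of an additive regression function from $n$ bounded i.i.d. observations is studied, where each of the $d\ge2$ covariates takes at most $K$ values. Hamers and Kohler (2006) bounded the expected $L_2$ error of a least squares network with one hidden layer and unrestricted inner weights by a multiple of $d^2K\log n/n$. The order $dK/n$ is attainable by other means. We show that the extra factor $d\log n$ is really incurred. If $K$ and $n$ exceed an absolute constant and $n\le K^d$, then for every squashing function the worst-case error has exact order $\min\{1,d^2K\log n/n\}$, and no choice of the number of neurons improves this order. With $\log(dK)$ in place of $\log n$, the lower bound also holds under arbitrary monotone penalties on bounded outer weights. The main step shows that approximating an additive function with bounded outer weights can require of order $dK$ neurons, which is $d$ times more than a parameter count suggests.

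**Keywords** Additive models · Least squares · Lower bounds · Neural networks · Finite design

## 1 Introduction

An attractive feature of neural networks is that they can exploit structure in a regression function which has not been built into the estimate. This article determines the price of that flexibility in a basic case.

A *squashing function* is a nondecreasing function $\sigma:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. We consider networks

$$f(x)=c_0+\sum_{i=1}^k c_i\,\sigma(a_i^Tx+b_i)\qquad(x\in\mathbb R^d) \tag{1}$$

with *inner weights* $a_i\in\mathbb R^d$, $b_i\in\mathbb R$ and *outer weights* $c_i\in\mathbb R$. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with $|Y|\le1$. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E\{Y|X=x\}$. A least squares network estimate minimizes

$$R_n(f)=\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2$$

over a set of networks and returns the truncation $\bar f$ of the minimizer at $\pm1$. Its $L_2$ error is $\int|\bar f-m|^2d\mu$.

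Suppose that $m$ is additive, as in Stone (1985), with components bounded by one, and that every covariate takes $K$ values. Hamers and Kohler (2006, Theorem 2.2) proved that the estimate with $d(K-1)$ neurons, $|c_0|\le 2d$ and $|c_i|\le2$ for $i\geq1$ satisfies

$$\mathbf E\int|\bar f-m|^2d\mu\le101\,(2d+5)\log(48en^3)\,\frac{dK}{n} \tag{2}$$

for every squashing function. This is far below the order $K^d/n$ of the unstructured problem, but it is $d\log n$ times the order $dK/n$ of the additive model.

There are two natural ways to try to remove this factor. The first is a better analysis, since the factor comes from a covering number. For unstructured regression functions the same factor can indeed be removed (Hamers and Kohler 2006, Remark 1). The second is a smaller network. An additive function has about $dK$ parameters, and a network with only $K$ neurons already has that many weights.

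We show that both attempts fail when $K$ and $n$ exceed an absolute constant and $n\le K^d$. We construct one distribution under which narrow networks cannot approximate $m$, while all wider least squares networks overfit. In both cases the error is at least a constant times $\min\{1,d^2K\log n/n\}$.

Several earlier results point in this direction. Hagiwara (2002) and Fukumizu (2003) found overfitting of order $\log n$ caused by redundant neurons. Kohler and Krzyżak (2021) showed that over-parametrized deep networks which minimize the empirical risk can generalize badly. These results leave open what happens when the size of the network is chosen well. Extending an argument of Ng (2004), Li, Zhang and Arora (2021) proved that orthogonally equivariant algorithms need of order $d^2$ observations to learn certain targets defined by additive quadratic functions of Gaussian inputs. Their bound covers more algorithms than ours, but it does not yield the factors $K$ and $\log n$. Tan, Agarwal and Yu (2021) gave lower bounds in a similar spirit for decision trees in additive models. As far as we know, no lower bound matching (2) was available. The sources of individual techniques are named where they are used.

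### 1.1 Notation

We write $[q]=\{1,\dots,q\}$. The components of $x\in\mathbb R^d$ are $x^{(1)},\dots,x^{(d)}$, its Euclidean norm is $\|x\|_2$, and $e_j$ is the $j$th unit vector. For a function $g$ we put

$$\|g\|^2=\int g^2d\mu,\qquad \langle g,Y\rangle_n=\frac1n\sum_{i=1}^n g(X_i)Y_i .$$

The constants $C,C_1,C_2,\dots$, and those implied by $O(\cdot)$ and $\asymp$, are absolute. In particular, they do not depend on $\sigma$.

### 1.2 Outline

Section 2 states the results. Section 3 constructs pairs of points of which a single neuron can separate only a few. Section 4 proves the lower bounds on approximation, and Sect. 5 shows how wide networks fit noise. The two effects are combined in Sect. 6.

## 2 Main results

Let $\mathcal D(d,K)$ be the set of distributions of $(X,Y)$ such that $|Y|\le1$, each $X^{(j)}$ takes at most $K$ values, and

$$m(x)=m_1(x^{(1)})+\dots+m_d(x^{(d)})\quad\text{with } m_j:\mathbb R\to[-1,1].$$

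For $k\ge0$ and $\gamma=(\gamma_0,\dots,\gamma_k)\in[0,\infty)^{k+1}$, let $\mathcal F(\gamma)$ consist of the networks (1) with arbitrary inner weights and $|c_i|\le\gamma_i$ for all $i$. Put $\mathcal F_k=\mathcal F(2d,2,\dots,2)$. The estimate in (2) uses $\mathcal F_{d(K-1)}$, and the proof of (2) applies to all of $\mathcal D(d,K)$.

Since exact minimizers need not exist, we call $f\in\mathcal F$ a *$\rho$-minimizer in $\mathcal F$* if $R_n(f)\le\inf_{\mathcal F}R_n+\rho$.

**Theorem 2.1** *There is an absolute constant $C$ with the following property. Let $\sigma$ be any squashing function, $d\ge2$, $K\ge C$ and $C\le n\le K^d$. Set*

$$\rho=\frac1C\min\Big\{1,\frac{d^2K\log n}{n}\Big\}.$$

*Then there is a distribution in $\mathcal D(d,K)$ such that, with probability at least $1/2$,*

$$\int|\bar f-m|^2d\mu\ge\rho$$

*holds simultaneously for all $k\ge0$ and all $\rho$-minimizers $f$ in $\mathcal F_k$.*

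Together with (2) and the trivial bound $4$, this determines the worst-case expected error of the Hamers–Kohler estimate up to an absolute constant. It also shows that no rule for choosing $k$ gives a better order, even if the rule knows both the data and $m$. The range $n\le K^d$ is the one in which the unstructured bound $K^d/n$ is useless.

One may also try to regularize the outer weights. The next theorem shows that this can at best replace $\log n$ by $\log(dK)$.

**Theorem 2.2** *There is an absolute constant $C$ with the following property. Let $\sigma$ be any squashing function, $1\le B<\infty$, $d\ge2$, $K\ge C$ and $n\ge C$. Set*

$$\rho=\frac1C\min\Big\{1,\frac{d^2K\log(dK)}{n}\Big\}.$$

*Then there is a distribution in $\mathcal D(d,K)$ such that, with probability at least $1/2$, the inequality $\int|\bar f-m|^2d\mu\ge\rho$ holds simultaneously for all $k\geq0$, all $\gamma$ with $\gamma_1,\dots,\gamma_k\le B$, and all $\rho$-minimizers $f$ in $\mathcal F(\gamma)$.*

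Suppose that $f$ minimizes $R_n(f)+\mathrm{pen}(k,|c_0|,\dots,|c_k|)$ up to $\rho$, subject to $|c_1|,\dots,|c_k|\le B$, where the penalty is nondecreasing in each $|c_i|$. Then $f$ is a $\rho$-minimizer in $\mathcal F(|c_0|,\dots,|c_k|)$. So Theorem 2.2 covers $\ell_1$ and $\ell_2$ penalties on the outer weights and penalties on the width, with any data-dependent tuning.

Both theorems rest on the following result. It shows that the number $d(K-1)$ of neurons in Lemma 5.2 of Hamers and Kohler (2006) has the right order, even if only constant accuracy is required.

**Theorem 2.3** *Let $\sigma$ be any squashing function, $1\le B<\infty$, $d\ge2$ and $K\ge64$. There is a distribution in $\mathcal D(d,K)$ such that every network (1) with $k\le dK/2000$ and $|c_1|,\dots,|c_k|\le B$ satisfies $\int|f-m|^2d\mu\ge1/16$.*

The design in Theorem 2.3 has very unevenly spaced values. For threshold neurons, the same order of width is needed on the regular grid, whatever the outer weights and however many layers follow.

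**Theorem 2.4** *There is an absolute constant $C$ with the following property. Let $K$ be a multiple of $4$ and let $\mu$ be uniform on $\{0,\dots,K-1\}^d$. Let $\chi$ be $4$-periodic with values $1,-1,-1,1$ at $0,1,2,3$, and put $m(x)=d^{-1/2}\sum_j\chi(x^{(j)})$, so that $\|m\|=1$. If $k\le dK/C$ and $f$ is any function of the indicators $I_{\{a_i^Tx+b_i\ge0\}}$, $i\in[k]$, then $\int|f-m|^2d\mu\ge1/384$.*

*Remark 1* Truncated least squares over all additive functions has expected error at most $5dK/n$ on $\mathcal D(d,K)$. This follows from a known leverage argument (cf. Forster and Warmuth 2002; Mourtada, Vaškevičius and Zhivotovskiy 2021). Let $h$ be the leverage of $X$ among $X_1,\dots,X_n,X$ in the space of additive functions. If $h<1$, the untruncated prediction at $X$ is conditionally unbiased with variance at most $h/(1-h)$. So the conditional error after truncation is at most $\min\{4,h/(1-h)\}\le5h$, and $\mathbf Eh\le dK/(n+1)$ by exchangeability. The loss in Theorem 2.1 is therefore due to the estimate and not to the model.

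*Remark 2* The distributions in Theorems 2.1 and 2.2 depend on $\sigma$, $d$, $K$, $n$ and, in the latter, on $B$. The theorems concern approximate global minimization over unrestricted inner weights. They make no assertion about gradient descent or about penalties on the inner weights.

*Remark 3* Some bound on the outer weights is needed in Theorem 2.3. Maiorov and Pinkus (1999) constructed a squashing function for which a fixed number of neurons with unrestricted weights approximates any continuous univariate function on a compact interval. For that function $O(d)$ neurons suffice.

## 3 A bound on the number of pairs separated by one neuron

Let $d\ge2$ and $q\ge32$ be integers, and set

$$\lambda=\lceil\log_2(dq)\rceil,\qquad M=d^2q\lambda,\qquad N=dq/800 .$$

Given a finite set $A\subset\mathbb R$, we say that $(a,b)$ *cuts* the pair $(u,v)$ if $a^Tu\ne a^Tv$ and the closed interval with endpoints $a^Tu+b$ and $a^Tv+b$ meets $A$.

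Counting separated pairs is a classical way to bound the number of threshold neurons (cf. Baum 1988). Here the points must share $O(q)$ values in each coordinate, so they are far from general position. Moreover, to treat arbitrary squashing functions we need a bound that does not depend on the size of $A$.

**Lemma 3.1** *For every nonempty finite $A\subset\mathbb R$ there are real numbers $z_{j,l}$ ($j\in[d]$, $l\in[q]$) which are algebraically independent over $\mathbb Q$, a rational $\epsilon>0$, indices $j_r\in[d]$, and pairs*

$$u_r\in\prod_{j=1}^d\{z_{j,1},\dots,z_{j,q}\},\qquad v_r=u_r+\epsilon e_{j_r}\qquad(r\in[M]),$$

*such that every $(a,b)\in\mathbb R^{d+1}$ cuts $(u_r,v_r)$ for at most $200d\lambda$ indices $r$.*

*Proof* The proof has four steps.

*Step 1.* We first choose the combinatorial pattern. Let $\kappa_r\in[q]^d$ and $j_r\in[d]$, for $r\in[M]$, be independent and uniform. For $J\subseteq[d]$ with $|J|=s\ge1$, let $w_J(\kappa)\in\{0,1\}^{J\times[q]}$ have its ones at the positions $(j,\kappa^{(j)})$. Call $E\subseteq[M]$ *$J$-flat* if the vectors $w_J(\kappa_r)$, $r\in E$, span a space of dimension at most $s+2$. Put $\theta=\sqrt{2/q}\le\min\{1/4,q^{-1/4}\}$.

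We claim that, with positive probability, all $J$ and all $J$-flat $E$ satisfy

$$|\{r\in E:j_r\in J\}|\le44d\lambda s\theta^{s-1}+3\lambda+16s, \tag{3}$$

$$|E|\le44d\lambda+3\lambda+16s\qquad\text{if } s\ge\lambda. \tag{4}$$

For given $s$ there are at most $d^sq^{s(s+2)}$ choices of $J$ and of a space $V$ spanned by $s+2$ vectors $w_J(\kappa)$, repetitions allowed. The elements of $V$ are determined by at most $s+2$ of their coordinates, so $V$ contains at most $2^{s+2}$ binary vectors (cf. Odlyzko 1988).

Hence the number of $r$ with $w_J(\kappa_r)\in V$ and $j_r\in J$ is binomial with mean at most

$$M\,\frac sd\,2^{s+2}q^{-s}=8d\lambda s\theta^{2(s-1)}.$$

Without the condition $j_r\in J$, the mean is at most $8d^2\lambda\theta^{2(s-1)}$. For $s\ge\lambda$ this is at most $8d\lambda\theta^{s-1}$.

A binomial variable $Z$ satisfies $\mathbf P\{Z\ge t\}\le(e\,\mathbf EZ/t)^t$ for $t>0$. So each count exceeds its bound in (3) or (4) with probability at most

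$$(\theta^{s-1}/2)^{3\lambda+16s}\le(dq)^{-3s}q^{-4s(s-1)}.$$

After multiplication by $d^sq^{s(s+2)}$ this is at most $4^{-s}$. Since $2\sum_{s\ge1}4^{-s}<1$, the claim follows. Fix a realization satisfying (3) and (4).

*Step 2.* Choose the $z_{j,l}$ algebraically independent over the countable field $\mathbb Q(A)$, and put $u_r^{(j)}=z_{j,\kappa_r^{(j)}}$. For nonempty $E\subseteq[M]$ and $t\in A^E$, consider the homogeneous linear system

$$\alpha^Tu_r+\beta-\tau t_r=0\qquad(r\in E) \tag{5}$$

in $(\alpha,\beta,\tau)\in\mathbb R^{d+2}$. Let $J(E,t)$ be the set of $j$ such that $\alpha^{(j)}\ne0$ in some solution. We show that $E$ is $J$-flat for $J=J(E,t)$, provided this set is nonempty.

A real vector space is not a finite union of proper subspaces, so some solution has $\alpha^{(j)}\ne0$ exactly for $j\in J$. Put $s=|J|$ and $y_{j,l}=\alpha^{(j)}z_{j,l}$ for $(j,l)\in J\times[q]$. Then (5) reads $w_J(\kappa_r)^Ty=\tau t_r-\beta$.

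Let $D$ be the rank of the vectors $w_J(\kappa_r)$, $r\in E$. By Gaussian elimination, $D$ of the $y_{j,l}$ lie in the field generated over $\mathbb Q(A)$ by $\beta$, $\tau$ and the other $sq-D$ of them. Adjoin the $s$ numbers $\alpha^{(j)}$, $j\in J$. The resulting field has $sq-D+s+2$ generators over $\mathbb Q(A)$ and contains the $sq$ algebraically independent numbers $z_{j,l}$ with $j\in J$. Comparing transcendence degrees gives $D\le s+2$.

*Step 3.* We now choose $\epsilon$. If $j\notin J(E,t)$, the linear form $\alpha^{(j)}$ vanishes on all solutions of (5), so it is a linear combination of the forms in (5). There are only finitely many triples $(E,t,j)$. Hence there is one $\Gamma\in(0,\infty)$ such that, for all $E,t,a,b$,

$$|a^{(j)}|\le\Gamma\max_{r\in E}|a^Tu_r+b-t_r|\qquad\text{whenever } j\notin J(E,t). \tag{6}$$

Fix a rational $\epsilon\in(0,1/\Gamma)$.

*Step 4.* Fix $(a,b)$ and let $E_1$ be the set of indices of the pairs which it cuts. For $r\in E_1$ we have $a^{(j_r)}\ne0$, and there is $t_r\in A$ with

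$$|a^Tu_r+b-t_r|\le\epsilon|a^{(j_r)}|.$$

Every nonempty $E\subseteq E_1$ contains an $r$ with $j_r\in J(E,t)$. Indeed, an index maximizing $|a^{(j_r)}|$ over $E$ would otherwise violate (6).

As long as $E_i\ne\emptyset$, define

$$J_i=J(E_i,t),\qquad E_{i+1}=\{r\in E_i:j_r\notin J_i\}.$$

Deleting equations enlarges the solution space, so $J_i\subseteq J_{i+1}$. By the preceding paragraph, $J_1$ is nonempty and these inclusions are strict. By Step 2, $E_i$ is $J_i$-flat.

While $|J_i|<\lambda$, bound $|E_i\setminus E_{i+1}|$ by (3). This happens at most $d$ times, with distinct values of $s$. If a stage with $|J_i|\ge\lambda$ is reached, bound all of $E_i$ by (4). Altogether,

$$|E_1|\le44d\lambda\sum_{s\ge1}s4^{1-s}+19d\lambda+(44d\lambda+3\lambda+16d)\le200d\lambda. \qquad\square$$

## 4 Limits of approximation by narrow networks

For $0<\delta\le1$ define the *effective width* of $\mathcal F(\gamma)$ at height $\delta$ by

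$$W_\delta(\gamma)=\sum_{i=1}^k\min\{1,\gamma_i/\delta\}.$$

It is at most $k$, and it equals $k$ for $\mathcal F_k$.

**Lemma 4.1** *Let $\sigma$ be a squashing function, $1\le B<\infty$ and $0<\delta\le1$. There are a probability measure $\nu$ and an additive function $m$ with the following properties.*

*(a) $\nu$ is an average of $2M$ point masses. Each coordinate takes at most $2q$ values under $\nu$, and no atom of $\nu$ lies on a hyperplane with integer coefficients.*

*(b) The components of $m$ take values in $\{0,\delta\}$. So does $m$ on the support of $\nu$, and $m=0$ on $\mathbb Z^d$.*

*(c) If $\gamma_1,\dots,\gamma_k\le B$ and $W_\delta(\gamma)\le N$, then $\int|\bar f-m|^2d\nu\ge\delta^2/16$ for all $f\in\mathcal F(\gamma)$.*

*Proof* Choose an integer $L\ge\max\{2,4BN/\delta\}$. Let $A$ consist of the numbers $\inf\{t:\sigma(t)\ge i/L\}$, $1\le i<L$. Then $\sigma$ varies by at most $1/L$ on every closed interval which misses $A$.

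Apply Lemma 3.1 to $A$. Let $\nu$ be the average of the point masses at $u_1,v_1,\dots,u_M,v_M$. Let $m_j$ equal $\delta$ on $\{z_{j,1}+\epsilon,\dots,z_{j,q}+\epsilon\}$ and $0$ elsewhere. Since the $z_{j,l}$ are algebraically independent and $\epsilon$ is rational, (a) and (b) hold, with $m(u_r)=0$ and $m(v_r)=\delta$.

In (c) we have $\sum_{i\ge1}\gamma_i\le BW_\delta(\gamma)\le BN$. So the neurons which do not cut a given pair contribute at most $BN/L\le\delta/4$ to the increment of $f$ across it. Therefore

$$D_r:=\min\{\delta,|f(v_r)-f(u_r)|\}\le\frac\delta4+\sum_{i:\,(a_i,b_i)\text{ cuts }(u_r,v_r)}\min\{\delta,\gamma_i\}.$$

By Lemma 3.1, the average of the $D_r$ is at most $\delta/4+200d\lambda\,\delta N/M=\delta/2$. Truncation does not enlarge increments, so $g=\bar f-m$ satisfies $|g(v_r)-g(u_r)|\ge\delta-D_r$. By Jensen's inequality,

$$\int g^2d\nu\ge\frac1{4M}\sum_{r=1}^M|g(v_r)-g(u_r)|^2\ge\frac{\delta^2}{16}. \qquad\square$$

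*Proof of Theorem 2.3* Apply Lemma 4.1 with $q=\lfloor K/2\rfloor$ and $\delta=1$, and take $\mu=\nu$ and $Y=m(X)$. Then $N\ge dK/2000$, and $|f-m|\ge|\bar f-m|$ on the support of $\nu$. $\square$

The next proof is not needed later. It simulates threshold neurons by communication protocols, as in Nisan (1993) and Vardi et al. (2021). Its first step is a variance version of the rectangle bounds for the gap Hamming problem (Chakrabarti and Regev 2012; Sherstov 2012). The factor $K$ is gained in the second step.

*Proof of Theorem 2.4* Write $X^{(j)}=4Z^{(j)}+\frac32+U^{(j)}+\frac12V^{(j)}$. Here $Z,U,V$ are independent, $Z$ is uniform on $\{0,\dots,K/4-1\}^d$, and $U,V$ are uniform on $\{\pm1\}^d$. Then $m(X)=U^TV/\sqrt d$. A *rectangle* is a product of two subsets of $\{\pm1\}^d$.

*Step 1.* We show that there is an absolute $\alpha>0$ such that $U^TV$ has conditional variance at least $d/192$ on every rectangle of probability at least $e^{-\alpha d}$.

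For an orthogonal projection $\Pi$ of rank $r$ and any $y$, we have $\mathbf P\{\|\Pi U-y\|_2<\sqrt r/2\}\le2e^{-\alpha_0r}$ with an absolute $\alpha_0>0$ (Rudelson and Vershynin 2013, Corollary 2.4). Let $\Sigma_E$ be the covariance matrix of $U$ given $U\in E$, and suppose it has $r\ge d/3$ eigenvalues below $1/8$. Let $\Pi$ project onto the span of their eigenvectors. By Markov's inequality, at least half of $E$ is mapped by $\Pi$ into an open ball of radius $\sqrt r/2$. Also, $E$ is not the whole cube. Hence

$$\mathbf P\{U\in E\}\le\min\{4e^{-\alpha_0d/3},1-2^{-d}\}<e^{-\alpha d}$$

for a suitable absolute $\alpha$.

For a rectangle $E\times E'$ of probability at least $e^{-\alpha d}$, we thus have $\Sigma_E\succeq\Pi_1/8$ and $\Sigma_{E'}\succeq\Pi_2/8$ with orthogonal projections of rank at least $2d/3$. The conditional variance of $U^TV$ is at least

$$\operatorname{tr}(\Sigma_E\Sigma_{E'})\ge\operatorname{tr}(\Pi_1\Pi_2)/64\ge d/192 .$$

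*Step 2.* Consider one nonconstant neuron, scaled so that $\|a\|_2=1$. Given $Z$, it tests whether $a^TU\ge t-a^TV/2$, where $t=\text{const}-4a^TZ$. We partition the values of $(U,V)$ into rectangles on which this test is constant.

First split according to whether $|a^TU|\ge|t|/2$ and whether $|a^TV|\ge|t|/2$. By Hoeffding's inequality, each of these events has probability $\eta\le2e^{-t^2/8}$. If neither occurs, the test is decided.

In an undecided rectangle, take a conditional median of $a^TU$. Split according to whether each of $a^TU$ and $t-a^TV/2$ is below, at or above it. The test remains undecided only if both are below or both are above, which has conditional probability at most $1/2$. Repeat until it is decided.

By the chain rule, the resulting partition has entropy at most $4\sqrt\eta+4\eta\log9=O(e^{-t^2/16})$.

To average over $Z$, let $W$ be independent of $Z$ and uniform on $[-\frac12,\frac12]^d$. Then $\mathbf P\{|a^TW|\le1\}\ge11/12$, and $Z+W$ is uniform on a cube of side $K/4$. Hyperplane sections of the unit cube have volume at most $\sqrt2$ (Ball 1986), so $a^T(Z+W)$ has density $O(1/K)$. Hence $t$ falls into any given unit interval with probability $O(1/K)$, and the expected entropy is $O(1/K)$.

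*Step 3.* Given $Z$, take the common refinement of the partitions of all $k$ neurons. It consists of rectangles on which $f$ is constant. Its expected entropy is $O(k/K)$, which is at most $\alpha d/2$ if $C$ is large. By Markov's inequality, with probability at least $1/2$ the rectangle containing $(U,V)$ has probability at least $e^{-\alpha d}$. Step 1 completes the proof. $\square$

## 5 Overfitting by wide networks

The first lemma uses the familiar fact that two neurons can isolate a hyperplane (Baum 1988).

**Lemma 5.1** *Let $F$ be a sum of indicator functions of $H$ hyperplanes, and let $W_\delta(\gamma)\ge4H$. Then every $\rho$-minimizer $f$ in $\mathcal F(\gamma)$ satisfies*

$$2\langle\bar f,Y\rangle_n\ge R_n(0)-R_n(\delta F)-\rho .$$

*Proof* Greedily form $2H$ disjoint groups of neurons, each contributing between $1$ and $2$ to $W_\delta(\gamma)$. A group with common inner weights can act as a single neuron with outer weight $\delta$ or $-\delta$. Set all remaining outer weights, including $c_0$, to zero. For affine $\phi$,

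$$\sigma(t^2\phi(x)+t)-\sigma(t^2\phi(x)-t)\to I_{\{\phi(x)=0\}}\qquad(t\to\infty).$$

So $\delta F$ is a pointwise limit of elements of $\mathcal F(\gamma)$. As $|Y_i|\le1$, it follows that $R_n(\bar f)\le R_n(f)\le R_n(\delta F)+\rho$. Finally, $R_n(0)-R_n(\bar f)\le2\langle\bar f,Y\rangle_n$. $\square$

We now define the distributions used in Theorems 2.1 and 2.2. Put $d_0=\lceil d/4\rceil$ and $p=d-2d_0+1$, so that $d/4\le p\le d$. For positive integers $\ell,S,h$, set

$$Q=2^\ell h,\qquad P=2p\ell Q,\qquad\omega=S2^{-\ell},\qquad\delta=10^{-5}\sqrt{P/n}.$$

With a constant $C_1\ge1$ to be fixed in Lemma 5.2, assume

$$S\le2^\ell,\quad h\ge\max\{\ell,1600\},\quad\ell\ge\lambda/3,\quad N/8\le Q\le q^{d_0}/2,\quad n\ge C_1P. \tag{7}$$

For $j\in[p]$, $0\le l<\ell$ and $0\le y<2Q$, define $x(j,l,y)\in\{0,\dots,q-1\}^d$ as follows. Its first $d_0$ coordinates are the base-$q$ digits of $y$, and the next $d_0$ are those of $l$. The last $p-1$ coordinates form the $j$th unit vector if $j<p$ and the zero vector if $j=p$.

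Let $G$ be the set of these $P$ points. On $G$, the quantities $y$, $l$ and the indicator of each value of $j$ are affine functions of $x$ with integer coefficients. This use of unit vectors, which lets one neuron serve many blocks, is taken from lower bounds on the VC dimension (Sakurai 1993; Anthony and Bartlett 1999, Chap. 6).

Take $\nu$ and $m$ from Lemma 4.1, and let $0<\pi\le1/2$. Let $\mu$ be the mixture of $\nu$, with weight $\pi$, and the uniform distribution on $G$, with weight $1-\pi$. Let $Y\in\{\pm1\}$ have conditional mean $m(X)$. This distribution belongs to $\mathcal D(d,3q)$, and

$$\|m\|^2\le\pi\delta^2. \tag{8}$$

**Lemma 5.2** *There are absolute constants $C_1,C_2\ge1$ such that, under (7), the following hold together with probability at least $4/5$.*

*(a) There is a sum $F$ of indicator functions of $Sh$ hyperplanes with $R_n(0)-R_n(\delta F)\ge\omega\delta^2$. If $S=1$, no atom of $\mu$ lies on two of these hyperplanes.*

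*(b) $\langle g,Y\rangle_n\le C_2\delta\|g\|$ for all functions $g$.*

*Proof* Put $Z_x=\sum_{i:X_i=x}Y_i$. Given the $X_i$, the variables $Z_x$, $x\in G$, are independent and symmetric. Let $\xi_x$ be the sign of $Z_x$, with ties decided by fair coins. Then the $\xi_x$, $x\in G$, are independent uniform signs, and they are independent of the family of all $X_i$ and $|Z_x|$.

A *line* in block $j$, with slope $s\in\{0,\dots,S-1\}$ and intercept $b\in\{0,\dots,Q-1\}$, is the set

$$\{x(j,l,b+sl):0\le l<\ell\}.$$

It is well defined because $S\ell\le Q$. Call it *positive* if $\xi=1$ at all its points. For every $(j,s)$ keep the first $h$ positive lines, or all of them if there are fewer.

For each slope $s$ and each $i\in[h]$, let $b_j$ be the intercept of the $i$th kept line of slope $s$ in block $j$. Put $b_j=-Q$ if there is no such line. The condition $y=b_j+sl$ describes the intersection of $G$ with one hyperplane with integer coefficients. This hyperplane meets $G$ exactly in the chosen lines, and by Lemma 4.1(a) it contains no atom of $\nu$.

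Let $F$ be the sum of the indicators of these $Sh$ hyperplanes. It depends only on $\xi$. Distinct lines of equal slope are disjoint, which gives the assertion for $S=1$.

We use three estimates, each of which fails with probability at most $1/20$.

First, the number of positive lines for given $(j,s)$ is binomial with mean $h$ and variance at most $h$. So the expected total number of missing lines is at most $pS\sqrt h$. By Markov's inequality and $h\ge1600$, at least $pSh/2$ lines are kept, that is,

$$\sum_{x\in G}F(x)\ge P\omega/4 .$$

Second, at most $S$ lines pass through a point $x\in G$, and any two of them have only $x$ in common. Thus $\mathbf EF(x)^2\le S2^{-\ell}+S^22^{1-2\ell}\le3\omega$. Since $F$ is independent of the $X_i$, Markov's inequality gives

$$\frac1n\sum_{i=1}^nF(X_i)^2\le60\omega .$$

Third, for $x\in G$ the variable $Z_x$ is a sum of $n$ i.i.d. centered terms whose second and third absolute moments equal $\mu\{x\}\ge1/(2P)$. For large $C_1$, the Berry–Esseen theorem gives $\mathbf P\{|Z_x|\le\sqrt{n/P}/100\}\le1/40$. By Markov's inequality, applied conditionally on $F$, the points with $|Z_x|>\sqrt{n/P}/100$ carry at least half of $\sum_{x\in G}F(x)$.

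Suppose all three estimates hold. Since $Z_x\ge0$ at every atom where $F(x)>0$,

$$\langle F,Y\rangle_n\ge\frac1n\cdot\frac{P\omega}8\cdot\frac{\sqrt{n/P}}{100}=125\,\omega\delta .$$

Hence $R_n(0)-R_n(\delta F)\ge(250-60)\omega\delta^2$, which proves (a).

For (b), the Cauchy–Schwarz inequality gives

$$\langle g,Y\rangle_n^2\le\|g\|^2\sum_x\frac{Z_x^2}{n^2\mu\{x\}},$$

where the sum runs over the atoms of $\mu$. The sum has expectation at most $(P+2M)/n+\|m\|^2$. By (7) we have $M\le40000P$, so this expectation is $O(\delta^2)$, uniformly in $\pi$. Thus (b) fails with probability at most $1/20$ for a suitable $C_2$. $\square$

## 6 Proof of Theorems 2.1 and 2.2

If the conclusion of either theorem holds for some $\rho$, it holds for all smaller $\rho$. So it suffices to obtain $\rho$ of the stated order.

*Proof of Theorem 2.2* Let $q_0$ be a large absolute constant, let $q\ge q_0$, and choose

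$$\ell=\lfloor\tfrac12\log_2(dq)\rfloor,\qquad S=2^\ell,\qquad h=\lfloor N/2^{\ell+2}\rfloor,\qquad\pi=(8C_2)^{-2}.$$

Then $\omega=1$, $N/8\le Q=Sh\le N/4$ and $P\asymp d^2q\log(dq)$. Also $2Q\le d_0q\le q^{d_0}$. So (7) holds whenever $n\ge\Phi(d,q):=C_3d^2q\log(dq)$, for a suitable $C_3$.

Assume this, put $\rho=\pi\delta^2/16$, and work on the event of Lemma 5.2. Let $f$ be a $\rho$-minimizer in $\mathcal F(\gamma)$, where $\gamma_1,\dots,\gamma_k\le B$.

If $W_\delta(\gamma)\le N$, then $\|\bar f-m\|^2\ge\rho$ by Lemma 4.1(c). Otherwise $W_\delta(\gamma)\ge4Sh$, and Lemmas 5.1 and 5.2 give

$$2C_2\delta\|\bar f\|\ge\delta^2-\rho\ge\delta^2/2 .$$

Thus $\|\bar f\|\ge2\sqrt\pi\,\delta$, and (8) yields $\|\bar f-m\|^2\ge\pi\delta^2\ge\rho$.

Since $\rho\asymp\Phi(d,q)/n$, the choice $q=\lfloor K/3\rfloor$ proves the theorem for $n\ge\Phi(d,q)$.

Now let $\Phi(2,q_0)\le n<\Phi(d,q)$. Decreasing one argument of $\Phi$ by one changes its value by a bounded factor. So there are $2\le d'\le d$ and $q_0\le q'\le q$ with $\Phi(d',q')\le n=O(\Phi(d',q'))$. Use the distribution for $(d',q')$ and append $d-d'$ zero coordinates. The restrictions of the networks in $\mathcal F(\gamma)$ are exactly the corresponding networks on $\mathbb R^{d'}$, so the conclusion holds with $\rho\asymp1$. $\square$

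*Proof of Theorem 2.1* For $n\le(dK)^{20}$, apply Theorem 2.2 with $B=2$. So let $(dK)^{20}<n\le K^d$.

*Step 1.* We choose the distribution. Put $B=2$, $q=\lfloor K/3\rfloor$, $H_0=\lfloor N/4\rfloor$ and

$$\ell=\lfloor\tfrac1{40}\log_2n\rfloor,\qquad S=1,\qquad h=2^\ell H_0,\qquad\pi=4^{-\ell}\pi_0 .$$

The absolute constant $\pi_0\le1/2$ is fixed at the end of Step 3, and $C$ is taken large in terms of it. We have

$$2Q\le dKn^{1/20}\le n^{1/10}\le K^{d/10}\le q^{d_0}\qquad\text{and}\qquad P\le n^{1/5}.$$

So (7) holds for large $C$. Since $M\le40000P$ and $4^\ell\le n^{1/20}$, every atom of $\mu$ has mass at least $n^{-1/2}$, again for large $C$. Define

$$\Delta=\frac{\omega\delta^2}h\asymp\frac{d\log n}n,\qquad\rho_0=H_0\Delta=4^{-\ell}\delta^2\asymp\frac{d^2K\log n}n,\qquad\rho=\frac{\pi_0\rho_0}{16}.$$

By (8), $\|m\|^2\le\pi_0\rho_0$. By Lemma 4.1(c), every $f\in\mathcal F_k$ with $k\le N$ has error at least $\pi\delta^2/16=\rho$.

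*Step 2.* We sharpen Lemma 5.2(b) for $N<k<4h$. On any finite set of points, the networks with $k$ neurons and $\sum_{i=0}^k|c_i|\le\Gamma$ have an empirical $L_1$-$\epsilon$-cover of size

$$\big(O(\Gamma(k+1)/\epsilon)\big)^{(2d+5)k+1}\qquad(0<\epsilon\le1\le\Gamma)$$

(Györfi et al. 2002, proof of Theorem 16.1; see also Hamers and Kohler 2006, Sect. 6).

Apply this on the support of $\mu$, which has at most $n$ points, with $\Gamma=2d+2k$ and $\epsilon=n^{-2}$. After truncation we obtain a set $\mathcal G_k$ which approximates every $\bar f$, $f\in\mathcal F_k$, to within $1/n$ uniformly on the support. It satisfies

$$t_k:=\log|\mathcal G_k|+k+3=O(kd\log n)=O(nk\Delta).$$

As $nh\Delta\le P\le n^{1/5}$, we have $t_k\le\sqrt n$ for large $C$.

For fixed $g$, the variable $g(X)Y$ has mean at most $\|g\|\|m\|$, second moment $\|g\|^2$, and modulus at most $n^{1/4}\|g\|$. By Bernstein's inequality, with probability at least $1-e^{-t_k}$,

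$$\langle g,Y\rangle_n\le\|g\|\Big(\|m\|+\sqrt{2t_k/n}+2n^{1/4}t_k/n\Big)\le C_4\sqrt{k\Delta}\,\|g\| .$$

Here we used $\|m\|^2\le\rho_0\le k\Delta$, and $C_4$ does not depend on $\pi_0$. By a union bound, outside an event of probability at most $\sum_{k\ge1}e^{-k-3}<1/20$,

$$\langle\bar f,Y\rangle_n\le C_4\sqrt{k\Delta}\,\big(\|\bar f\|+1/n\big)+1/n\qquad(N<k<4h,\ f\in\mathcal F_k). \tag{9}$$

*Step 3.* Work on the event, of probability at least $3/4$, on which (9) and the conclusions of Lemma 5.2 hold. Let $k>N$, let $f$ be a $\rho$-minimizer in $\mathcal F_k$, and put $H=\min\{h,\lfloor k/4\rfloor\}\ge H_0$.

The $h$ hyperplanes of Lemma 5.2(a) share no atom, so their contributions to $R_n(0)-R_n(\delta F)\ge h\Delta$ add up. The best $H$ of them therefore contribute at least $H\Delta$. Since $\rho\le H\Delta/2$, Lemma 5.1 gives

$$\langle\bar f,Y\rangle_n\ge H\Delta/4. \tag{10}$$

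If $k\ge4h$, then $H\Delta=\omega\delta^2$. By (10) and Lemma 5.2(b),

$$\|\bar f\|\ge\frac{\omega\delta}{4C_2}=\frac{\sqrt{\rho_0}}{4C_2}.$$

If $k<4h$, then $H\ge k/8$. Moreover $nk\Delta\ge n\rho_0$, which exceeds any given constant when $C$ is large. So (9) and (10) give

$$\|\bar f\|\ge\frac{\sqrt{k\Delta}}{128C_4}\ge\frac{\sqrt{\rho_0}}{128C_4}.$$

Choose $\pi_0=(8C_2+256C_4)^{-2}$. In both cases $\|\bar f\|\ge2\sqrt{\pi_0\rho_0}$, whereas $\|m\|\le\sqrt{\pi_0\rho_0}$. Hence $\|\bar f-m\|^2\ge\pi_0\rho_0\ge\rho$. $\square$

## References

Anthony, M., Bartlett, P.L. (1999). *Neural network learning: theoretical foundations*. Cambridge: Cambridge University Press.

Ball, K. (1986). Cube slicing in $\mathbb R^n$. *Proceedings of the American Mathematical Society*, *97*, 465–473.

Baum, E.B. (1988). On the capabilities of multilayer perceptrons. *Journal of Complexity*, *4*, 193–215.

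Chakrabarti, A., Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM Journal on Computing*, *41*, 1299–1317.

Forster, J., Warmuth, M.K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, *64*, 76–102.

Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks. *Annals of Statistics*, *31*, 833–851.

Györfi, L., Kohler, M., Krzyżak, A., Walk, H. (2002). *A distribution-free theory of nonparametric regression*. New York: Springer.

Hagiwara, K. (2002). On the problem in model selection of neural network regression in overrealizable scenario. *Neural Computation*, *14*, 1979–2002.

Hamers, M., Kohler, M. (2006). Nonasymptotic bounds on the $L_2$ error of neural network regression estimates. *Annals of the Institute of Statistical Mathematics*, *58*, 131–151.

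Kohler, M., Krzyżak, A. (2021). Over-parametrized deep neural networks minimizing the empirical risk do not generalize well. *Bernoulli*, *27*, 2564–2597.

Li, Z., Zhang, Y., Arora, S. (2021). Why are convolutional nets more sample-efficient than fully-connected nets? *International Conference on Learning Representations*. arXiv:2010.08515.

Maiorov, V., Pinkus, A. (1999). Lower bounds for approximation by MLP neural networks. *Neurocomputing*, *25*, 81–91.

Mourtada, J., Vaškevičius, T., Zhivotovskiy, N. (2021). Distribution-free robust linear regression. *Mathematical Statistics and Learning*, *4*, 253–292.

Ng, A.Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *Proceedings of the 21st International Conference on Machine Learning*.

Nisan, N. (1993). The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is eighty*, Vol. 1 (pp. 301–315). Budapest: János Bolyai Mathematical Society.

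Odlyzko, A.M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. *Journal of Combinatorial Theory, Series A*, *47*, 124–133.

Rudelson, M., Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, *18*, no. 82.

Sakurai, A. (1993). Tighter bounds of the VC-dimension of three-layer networks. *Proceedings of the World Congress on Neural Networks*, *3*, 540–543.

Sherstov, A.A. (2012). The communication complexity of gap Hamming distance. *Theory of Computing*, *8*, 197–208.

Stone, C.J. (1985). Additive regression and other nonparametric models. *Annals of Statistics*, *13*, 689–705.

Tan, Y.S., Agarwal, A., Yu, B. (2021). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. arXiv:2110.09626.

Vardi, G., Reichman, D., Pitassi, T., Shamir, O. (2021). Size and depth separation in approximating benign functions with neural networks. arXiv:2102.00314.
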